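\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal control under an unknown trend:\\ The memory needed to issue CAT bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
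Baradel's numerical approach to the Bayesian issue of CAT bonds assumes that the posterior law of the claim intensity has finitely many parameters. We determine the cost of dropping this assumption, measured by the least number $M(\eps)$ of memory states of an $\eps$-optimal policy. The horizon is fixed, the utility is exponential, prices are known and claims are bounded. For every prior, and every intensity which is bounded in $C^2$ in time up to a seasonal factor, we prove
\[
\log M(\eps)\le\Big(\frac18+o(1)\Big)\frac{\log^2(1/\eps)}{\log\log(1/\eps)},
\]
and we construct an example which attains $1/8$. We then consider yearly renewals, with a continuous notional whose bounds do not bind, on $d$ independent perils with unknown linear trends. The exact constant is $d/(8d+4)$ for every non-singular prior on $[0,1]$, hence $1/12$ for one peril. In this problem, $M(\eps)$ is polynomial in $1/\eps$ if and only if the prior has finite support. The lower bounds use no complexity hypothesis and cover randomized policies.
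\end{abstract}

\section{Introduction}

An insurer who covers hurricanes with CAT bonds does not know how fast their frequency is rising. It starts from a prior and revises it as the seasons pass. The next issue then depends, in principle, on the dates of all past claims. We ask how much of this history has to be kept.

Building on \cite{BBD}, Baradel \cite{B} treats the issue of CAT bonds as a Bayesian impulse control problem and solves it on a grid. The method rests on Assumptions 2.3 and 2.4 of \cite{B}: the posterior law of the intensity must be described by a finite-dimensional process with Lipschitz dynamics. Two cases are given there, an unknown multiplicative constant with a Gamma prior, and a prior with finite support. A warming trend is not of the first kind, and \cite[Section 7.2]{B} accordingly reduces it to three scenarios. One may hope that this restriction is technical, and that a continuous prior on a single slope can be handled, at least approximately, with polynomially many states.

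We show that this is impossible, and we find the exact price of removing the assumption. Let $M(\eps)$ be the least number of states of a policy which is optimal up to $\eps$, and set $L=\log(1/\eps)$. We work with a fixed horizon, exponential utility, known prices and bounded claims. Take the intensity $h(t)(1+\lambda t/T)$, where $h$ is the seasonality and $\lambda$ is, for instance, uniform on $[0,1]$. Let the insurer choose the notional of one bond each year, in a range wide enough to contain the optimum. Then
\[
\log M(\eps)\sim\frac1{12}\,\frac{L^2}{\log L}.
\]
The constant does not depend on the seasonality, the risk aversion or the horizon $T\ge3$, and it is the same for all non-singular priors. With $d$ independent perils it becomes $d/(8d+4)$, which stays bounded in $d$. For any prior and any bounded intensity which is smooth enough in time, with several layers and free issuing dates, the constant is at most $1/8$. This value is attained with one peril and one real parameter.

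The origin of $1/12$ can be described informally. After $n$ claims, the posterior has $n$ degrees of freedom, which we take to be its first $n$ moments. A further $j$ claims make the decision sensitive to the $j$-th moment. This scenario has probability about $1/(n!\,j!)$ and the loss is quadratic, so this moment must be stored with precision $(\eps\,n!\,j!)^{1/2}$. This leads to
\[
\max_n\ \frac12\sum_{j\le n}\log\frac{1}{\eps\,n!\,j!}\ \sim\ \frac1{12}\,\frac{L^2}{\log L}.
\]
There are two difficulties. For the lower bound, the insurer only chooses one number, and we have to recover all the moments from it. For the upper bound, the value function has kinks in general, and rounding the posterior may cause a loss of first order. We round the posterior together with the slope of the value, and we update plans of action instead of beliefs.

Exact finite-dimensional filters are known to require an exponential family structure, under regularity conditions, see \cite{S,FR}; see also \cite{E} for exact and finite-accuracy realizations of quantum filters. Finite-state approximations of partially observed control problems are constructed in \cite{SYL,KY}, and limits of finite-memory controllers are studied in \cite{KES}. Inference with finitely many states goes back to \cite{HC} and is surveyed in \cite{BOS}. The closest sharp results that we know are those of Hayashi and Tan \cite{HT}, on the size of approximately sufficient statistics for large samples, and of Feng and Meng \cite{FM}, who bound the number of states of a recursive generator through the quantization of its predictor. We are not aware of earlier sharp superpolynomial asymptotics for the memory of a fixed Bayesian control problem.

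Three of our tools are borrowed. Cutting time at one date is the usual reduction from memory to one-way communication, see \cite{BOS}. Representing a plan by a linear functional of the belief, and using plans as states of a controller, comes from \cite{SS,H}. Lemma \ref{dudley} is an anisotropic version of the approximation of convex bodies by Dudley \cite{D} and by Bronshtein and Ivanov \cite{BI}.

Section 2 sets up the model and Section 3 states the results. The lower bound is proved in Section 4. Section 5 builds the policies which match it. Section 6 contains the example attaining $1/8$, and Section 7 discusses the scope of the results.

\section{The framework}

The letters $C\ge1$ and $c\in(0,1]$ denote constants which depend only on the data of the model and may change from line to line. We write
\[
L:=\log(1/\eps),\qquad w:=L/\log L,
\]
and all asymptotics are for $\eps\to0$.

\subsection{The claims}

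There are $d\ge1$ perils and a horizon $T>0$. The unknown parameter $\lambda_0$ takes values in a Polish space $U$ and has law $m$. Given $\lambda_0=\lambda$, the perils generate claims according to independent Poisson processes with intensities $h(t)\Gamma_i(t,\lambda)$, $1\le i\le d$.

\begin{Assumption}\label{smooth}
The function $h\ge0$ is Borel and bounded. Each $\Gamma_i\ge0$ is Borel and $C^2$ in $t$, and $\Gamma_i$, $\partial_t\Gamma_i$, $\partial_t^2\Gamma_i$ are bounded on $[0,T]\times U$.
\end{Assumption}

The claim sizes are i.i.d., independent of $\lambda_0$ and of the arrivals, with a known law $\Upsilon$ on $[0,\bar u]$. The $l$-th claim has date $\zeta_l$, peril $i_l$ and size $u_l$, and $N_t$ counts the claims up to time $t$.

\subsection{The control and the gain function}

A CAT bond is a pair $(k,\theta)$, where the layer $k$ belongs to a finite set and $\theta\in[0,\bar\theta]$ is the notional. To $k$ correspond a Borel set $\mathsf L_k$ of pairs $(i,u)$ and a bounded Borel function $F_k\ge0$. A bond issued at $\tau$ runs on $[\tau,\vartheta)$. Here $\vartheta$ is the maturity date $\tau+\ell$, unless a claim with $(i,u)\in\mathsf L_k$ occurs in $(\tau,\tau+\ell]$. In that case the first such claim ends the bond, and the insurer receives $\theta F_k(i,u)$. The insurer pays $H(\tau,k,\theta)$ at issue, and a coupon at rate $r(\tau,k,\theta)$ while the bond runs.

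\begin{Assumption}\label{market}
The functions $H$ and $r$ are non-negative and Lipschitz in $(\tau,\theta)$. The ratio $T/\ell$ is rational. The set $\mathbf T$ of issuing dates is either $[0,T]$ or $\{0,\ell,2\ell,\dots\}\cap[0,T)$.
\end{Assumption}

Assumptions \ref{smooth} and \ref{market} are in force throughout. A \emph{policy} $\phi$ issues bonds at dates in $\mathbf T$, as a non-anticipating Borel function of the claims, with at most $\kappa$ bonds running at any time. The cash $X$ starts from $X_{0-}=0$. It collects the payoffs and a premium income at a constant rate, and it pays the claims, the issuing costs and the coupons. The insurer has exponential utility with risk aversion $\gamma>0$, that is, it minimizes
\[
J(\phi):=\mathbb E\big[e^{-\gamma X_T}\big].
\]
We say that $\phi$ is \emph{$\eps$-optimal} if $J(\phi)\le\inf J+\eps$. By Fubini's theorem, randomized policies do not lower $\inf J$.

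Let $\Q$ be the law under which the perils are independent, each with intensity $h$. The likelihood formula for Poisson processes gives
\begin{equation}\label{girsanov}
J(\phi)=\EQ\Big[e^{-\gamma X_T}\int_U\prod_{\zeta_l\le T}\Gamma_{i_l}(\zeta_l,\lambda)\,\nu(d\lambda)\Big],
\end{equation}
where $\nu(d\lambda):=\exp\big(\sum_i\int_0^T(1-\Gamma_i(t,\lambda))h(t)dt\big)m(d\lambda)$ is a finite measure.

\begin{remark}\label{bounds}
During a time interval which contains $n$ claims, at most $\kappa(n+T/\ell+1)$ bonds are issued, so the cash moves by at most $C(n+1)$. The integrand in \eqref{girsanov} is therefore at most $C^{N_T+1}$, for every policy. By the Cauchy--Schwarz inequality, an event of $\Q$-probability $p$ contributes at most $C\sqrt p$ to $J$. We shall also use that, for a Poisson variable $Z$ with bounded mean and a fixed $b\ge1$,
\begin{equation}\label{tail}
\mathbb E\big[b^Z\one_{\{Z\ge j\}}\big]\le C^{j+1}/j!,\qquad j\ge0.
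\end{equation}
\end{remark}

\subsection{Policies with finitely many states}

\begin{definition}\label{states}
An \emph{$M$-state policy} is a policy of the following form. There are $M$ states, one of which is initial. Each state carries a schedule, that is, a list of dates and of bonds to issue at these dates. At each time the insurer follows the schedule of the current state. The state changes only at a claim, as a Borel function of the current state and of the date, peril and size of that claim. We denote by $M(\eps)$ the least $M$ for which an $\eps$-optimal $M$-state policy exists.
\end{definition}

The clock is free. Everything else that the insurer remembers, including its cash and its running bonds, has to be stored in the state.

\subsection{The linear trend and the yearly problem}

\begin{definition}
We speak of a \emph{linear trend} when $U=[0,1]^d$, $m=m_1^{\otimes d}$ for a probability measure $m_1$ on $[0,1]$, and $\Gamma_i(t,\lambda)=1+\lambda_it/T$.
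\end{definition}

The lower bounds will be proved for the \emph{yearly problem}, which is the following special case of a linear trend.
\begin{itemize}
\item $T\ge3$ is an integer, $\ell=1$, $\mathbf T=\{0,\dots,T-1\}$ and $\kappa=d$.
\item The seasonality $h$ is continuous, $1$-periodic and not identically zero.
\item There is one layer per peril, $\mathsf L_i=\{i\}\times[u_*,\bar u]$, with $\Upsilon([u_*,\bar u])>0$ and $F_i=1$.
\item The bond is paid for at issue: $H=\pi\theta$ for some $\pi\in(0,1)$, and $r=0$.
\end{itemize}
For $\lambda\in[0,1]$, set
\[
\mu(\lambda):=\int_{T-1}^Th(t)\Big(1+\frac{\lambda t}{T}\Big)dt,\qquad
\psi(\lambda):=\exp\Big(\mu(\lambda)\int_{[u_*,\bar u]}e^{\gamma u}\Upsilon(du)\Big)-1 .
\]
The function $\psi$ is positive and $\psi'\ge c$. As part of the definition of the yearly problem, we require
\begin{equation}\label{interior}
1\le\frac{1-\pi}{\pi}\,\psi(0),\qquad\frac{1-\pi}{\pi}\,\psi(1)\le e^{\gamma\bar\theta}.
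\end{equation}
This says that the constraint $0\le\theta\le\bar\theta$ does not bind in the last year. It holds if the price $\pi$ is low enough and $\bar\theta$ is then large enough.

\section{Characterization of the number of states}

We start with the upper bounds, which need no parametrization of the posterior.

\begin{theorem}\label{upper}
Under Assumptions \ref{smooth} and \ref{market}, for every prior,
\[
\log M(\eps)\le\Big(\frac18+o(1)\Big)\frac{L^2}{\log L}.
\]
For a linear trend, $1/8$ can be replaced by $d/(8d+4)$. If moreover $m_1$ is supported by $q$ points, then $\log M(\eps)\le(dq/2+6\kappa+3+o(1))L$.
\end{theorem}

The yearly problem shows that the bound for a linear trend is exact.

\begin{theorem}\label{main}
Consider the yearly problem.
\begin{itemize}
\item[(i)] If $m_1$ is not singular with respect to the Lebesgue measure, then
\[
\log M(\eps)\sim\frac{d}{8d+4}\,\frac{L^2}{\log L}.
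\]
\item[(ii)] If the support of $m_1$ is infinite, then $\log M(\eps)/L\to\infty$.
\item[(iii)] If the support of $m_1$ has exactly $q$ points, then
\[
\frac{d(q-1)}2-o(1)\le\frac{\log M(\eps)}{L}\le\frac{dq}2+6d+3+o(1).
\]
\end{itemize}
\end{theorem}

The general bound is exact as well.

\begin{theorem}\label{eighth}
There is a model satisfying Assumptions \ref{smooth} and \ref{market}, with $d=\kappa=1$ and the uniform prior on $U=[0,1]$, for which $\log M(\eps)\sim\frac18L^2/\log L$.
\end{theorem}

Finally, a process of the type required in \cite[Assumption 2.4]{B} cannot have a bounded dimension, even if it is only used as an approximate summary of the past. We use the maximum norm on $\R^D$.

\begin{corollary}\label{dimension}
Consider the yearly problem with $d=1$ and $m_1$ not singular, and fix $K\ge1$. Suppose that an $\eps$-optimal policy issues the notional $\chi(P_{T-1})$ at date $T-1$, where $P$ is $\R^D$-valued and
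\[
dP_t=h_1(t,P_t)\,dt+h_2(t,P_{t-})\,dN_t .
\]
Assume that $P_0$ is deterministic, that $P_0$, $h_1(t,0)$ and $h_2(t,0)$ have norm at most $K$, that the Borel maps $h_1,h_2$ are $K$-Lipschitz in their second argument, and that $\chi:\R^D\to[0,\bar\theta]$ is $\eps^{-K}$-Lipschitz. All these objects may depend on $\eps$. Then
\[
D\ge\Big(\frac1{12(K+2)}-o(1)\Big)\frac{L}{\log L}.
\]
\end{corollary}

\section{The lower bound}\label{seclower}

In this section we consider the yearly problem, and the support of $m_1$ has at least two points. We restrict the memory at a single date.

\begin{definition}
Let $\xi$ be a random variable independent of $\lambda_0$ and of the claims. A policy randomized by $\xi$ has \emph{width} $M$ if there is a function $S$ of $\xi$ and of the claims in $[0,1]$, with at most $M$ values, such that the bonds issued at $T-1$ are a function of $S$, $\xi$ and the claims in $(1,T-1]$. Both functions are measurable.
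\end{definition}

An $M$-state policy has width $M$. So does any policy which moves recursively on a grid of $M$ nodes and reads its action at the current node, whether the rounding is deterministic or random.

We write $\Gamma(t,\lambda)=1+\lambda t/T$ for $\lambda\in[0,1]$, and $b_0:=\int_{[0,u_*)}e^{\gamma u}\Upsilon(du)$. Let $\av{\cdot}$ be the integral against the probability measure $\varpi$ on $[0,1]$ which is proportional to
\[
\exp\Big((b_0-1)\mu(\lambda)-\int_0^{T-1}h(t)\Gamma(t,\lambda)dt\Big)m_1(d\lambda).
\]
Its Hankel determinants are $\Delta_n:=\det(\av{\lambda^{j+l}})_{0\le j,l\le n}$. Recall that $\Delta_n>0$ if and only if the support has more than $n$ points. Our goal is the following estimate.

\begin{proposition}\label{lower}
If an $\eps$-optimal policy has width $M$, then, for every $n\ge1$ with $\Delta_n>0$,
\begin{equation}\label{lowerformula}
\log M\ge\frac d2\sum_{j=1}^n\big(L-d\log n!-\log j!\big)+d\log\Delta_n-Cn^2 .
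\end{equation}
\end{proposition}

\subsection{The last issue}

Let $A_i(\lambda)$ be the product of $\Gamma(\zeta_l,\lambda)$ over the claims of peril $i$ in $[0,1]$, and let $B_i(\lambda)$ be the same product over $(1,T-1]$. Define
\[
R_i:=\frac{\av{\psi A_iB_i}}{\av{A_iB_i}}\in[\psi(0),\psi(1)],\qquad
\theta^*(R):=\frac1\gamma\log\frac{(1-\pi)R}{\pi}.
\]
We denote by $\theta_i$ the total notional issued on peril $i$ at date $T-1$.

\begin{lemma}\label{quadratic}
Every $\eps$-optimal policy satisfies $\EQ\big[\sum_i(\theta_i-\theta^*(R_i))^2\big]\le C\eps$.
\end{lemma}

\begin{proof}
Set $\rho(\theta,R):=e^{\gamma\pi\theta}(1+Re^{-\gamma\theta})$. Consider a peril with slope $\lambda$, and let $Y$ be the sum of its claims during the last year. The expectation of $e^{\gamma Y}$ on the event that the layer is not hit is $e^{(b_0-1)\mu(\lambda)}$. On the complement, it is $e^{(b_0-1)\mu(\lambda)}\psi(\lambda)$. With a notional $\theta$, the last year of this peril thus contributes the factor $e^{(b_0-1)\mu(\lambda)}\rho(\theta,\psi(\lambda))$. We use the likelihood formula on $[0,T-1]$ and integrate against the prior. Since $\rho$ is affine in $R$,
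\[
J(\phi)=c_0\,\EQ\Big[e^{-\gamma X_{(T-1)-}}\prod_{i=1}^d\av{A_iB_i}\,\rho(\theta_i,R_i)\Big],
\]
where $c_0>0$ does not depend on $\phi$. Here $\av{A_iB_i}\ge1$. Also $X_{(T-1)-}\le C$, because at most $dT$ bonds have been issued.

The function $\rho(\cdot,R_i)$ has a vanishing derivative at $\theta^*(R_i)$, which lies in $[0,\bar\theta]$ by \eqref{interior}. On $[0,\infty)$, we have $\rho\ge1$ and $\partial_\theta^2\rho\ge\gamma^2\pi^2$. Hence
\[
\prod_i\rho(\theta_i,R_i)-\prod_i\rho(\theta^*(R_i),R_i)\ge\frac{\gamma^2\pi^2}2\sum_i(\theta_i-\theta^*(R_i))^2 .
\]
No earlier bond is running at $T-1$, so the last notionals can be replaced by the $\theta^*(R_i)$. This lowers $J$ by at most $\eps$, and the result follows.
\end{proof}

\subsection{Recovering the moments}

We now look at one peril. For $x\in(0,1)^n$, seen as the dates of its claims during the first year, let
\[
A_x(\lambda):=\prod_{l=1}^n\Big(1+\frac{\lambda x_l}T\Big),\qquad
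\av{f}_x:=\frac{\av{fA_x}}{\av{A_x}},\qquad\mom_j(x):=\av{\lambda^j}_x .
\]
Note that $1\le A_x\le2^n$ on $[0,1]$. We set $R_x:=\av{\psi B}_x/\av B_x$, where $B$ is the random product generated by the claims of this peril in $(1,T-1]$.

\begin{lemma}\label{moments}
For $x,x'\in(0,1)^n$ and $1\le j\le n$,
\[
|\mom_j(x)-\mom_j(x')|^2\le C^n\,j!\;\EQ\big[(R_x-R_{x'})^2\big].
\]
\end{lemma}

\begin{proof}
On polynomials $f$ with complex coefficients, define the quadratic form
\[
Q(f):=\av{\psi f}_x\av f_{x'}-\av{\psi f}_{x'}\av f_x .
\]
Then $Q(B)=(R_x-R_{x'})\av B_x\av B_{x'}$.

\textbf{Step 1.} We show that
\begin{equation}\label{three}
\beta^2:=\max_{s\in\{-1,0,1\}}|Q(1+s\lambda^j)|^2\le C^j\,j!\;\EQ\big[(R_x-R_{x'})^2\big].
\end{equation}
Fix, once and for all, a non-degenerate compact interval $I\subset(0,1)$ on which $h\ge c$. Put $I':=(I+1)/T$ and $B_y(\lambda):=\prod_{l\le j}(1+\lambda y_l)$. Consider the event that the peril has exactly $j$ claims in $(1,T-1]$, all in $I+1$. On it, $B=B_y\le2^j$, and the Poisson law gives the weight at least $c^j\,dy/j!$ to $y\in(I')^j$. Therefore
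\[
\int_{(I')^j}Q(B_y)^2dy\le C^j\,j!\;\EQ\big[(R_x-R_{x'})^2\big].
\]
The map $y\mapsto Q(B_y)$ is a polynomial of degree at most two in each variable. By equivalence of norms, $|p(z)|^2\le C\int_{I'}|p|^2$ for all complex polynomials $p$ of degree at most two and all $|z|\le1$. Applying this to each variable in turn, we get
\[
|Q(B_z)|^2\le C^j\int_{(I')^j}Q(B_y)^2dy\qquad\text{for }z\in\mathbb C^j,\ \max_l|z_l|\le1 .
\]
We have $1=B_0$. The polynomials $1\pm\lambda^j$ are also of the form $B_z$ with $|z_l|\le1$, since their roots lie on the unit circle. This proves \eqref{three}.

\textbf{Step 2.} Write $Q(a+b\lambda^j)=Q_0a^2+Q_1ab+Q_2b^2$. By the definition of $\beta$, we have $|Q_0|\le\beta$, $|Q_1|\le\beta$ and $|Q_2|\le2\beta$. Take $f=\lambda^j-\mom_j(x)$. Since $\av f_x=0$ and $0\le\mom_j(x)\le1$,
\[
|\av{\psi f}_x|\;|\mom_j(x')-\mom_j(x)|=|Q(f)|\le4\beta .
\]
The first factor is the covariance of two increasing functions. The measure defining $\av\cdot_x$ dominates $2^{-n}\varpi$, and $|\lambda^j-\tilde\lambda^j|\ge|\lambda-\tilde\lambda|^j$ on $[0,1]^2$. As $\psi'\ge c$,
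\[
\begin{aligned}
\av{\psi f}_x&\ge\frac{4^{-n}}2\iint(\psi(\lambda)-\psi(\tilde\lambda))(\lambda^j-\tilde\lambda^j)\,\varpi(d\lambda)\varpi(d\tilde\lambda)\\
&\ge c\,4^{-n}\iint|\lambda-\tilde\lambda|^{j+1}\varpi(d\lambda)\varpi(d\tilde\lambda).
\end{aligned}
\]
This is at least $c^n$ by Jensen's inequality, because $\varpi$ is not a Dirac mass and $j\le n$. We conclude with \eqref{three}.
\end{proof}

\subsection{Counting the states}

Let $V(x):=\prod_{l<l'}|x_l-x_{l'}|$ and $\mom:=(\mom_1,\dots,\mom_n)$.

\begin{lemma}\label{jacobian}
If $\Delta_n>0$, the map $\mom:(0,1)^n\to\R^n$ is at most $n!$-to-one, and
\[
|\det D\mom(x)|\ge e^{-Cn^2}\Delta_nV(x).
\]
If $m_1$ is not singular, then $\Delta_n\ge e^{-Cn^2}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Write $A_x=1+a_1\lambda+\dots+a_n\lambda^n$. The $a_l$ are the elementary symmetric functions of $x/T$. Thus $x\mapsto a$ is at most $n!$-to-one, and its Jacobian has absolute value $T^{-n(n+1)/2}V(x)$. The Hankel matrix sends the vector $(1,a)$ to $\av{A_x}(1,\mom(x))$. Hence $a\mapsto\mom$ is an injective projective map, with Jacobian $\Delta_n/\av{A_x}^{n+1}\ge2^{-n(n+1)}\Delta_n$. This gives the first assertion.

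By Gram--Schmidt orthogonalization, $\Delta_n=\prod_{j=1}^n\av{p_j^2}$ for some monic polynomials $p_j$ of degree $j$. If $m_1$ is not singular, then $\varpi\ge c\one_E\,d\lambda$ for a set $E$ of Lebesgue measure $|E|>0$. For every $z\in\mathbb C$, we have $\int_E\log|\lambda-z|\,d\lambda\ge\int_{-1}^1\log|s|\,ds=-2$. Factorizing $p_j$ and using Jensen's inequality, we obtain $\av{p_j^2}\ge c|E|e^{-4j/|E|}$. The second assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
\textbf{Step 1.} Generate the sizes of the first-year claims from an i.i.d.\ sequence which is independent of everything else. By Fubini's theorem, we can freeze this sequence and $\xi$ at values for which the bound of Lemma \ref{quadratic} still holds. Then $S$ depends only on the dates and perils of the first-year claims.

Identify $x=(x^1,\dots,x^d)\in(I^n)^d$ with the first year in which peril $i$ has exactly $n$ claims, at the dates listed in $x^i$. Under $\Q$, the law of the first year dominates $c^n(n!)^{-d}$ times the image of the uniform law on $(I^n)^d$, and the later claims are independent of it. Let
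\[
\mathcal E(x):=\EQ\Big[\sum_i\big(\theta_i-\theta^*(R_{x^i})\big)^2\Big],
\]
where the $\theta_i$ are computed from $S(x)$ and the expectation is over the later claims. The mean of $\mathcal E$ under the uniform law is at most $C^n(n!)^d\eps$. The mean of the non-negative function $-\sum_i\log V(x^i)$ is at most $Cn^2$. By Markov's inequality, there is a set $\mathcal G\subset(I^n)^d$ of uniform probability at least $1/2$ on which
\[
\mathcal E(x)\le C^n(n!)^d\eps\qquad\text{and}\qquad\min_iV(x^i)\ge e^{-Cn^2}.
\]

\textbf{Step 2.} Let $x,\tilde x\in\mathcal G$ satisfy $S(x)=S(\tilde x)$. Whatever the later claims, these two histories lead to the same $\theta_i$. Since the derivative of $\theta^*$ is at least $c$ on $[\psi(0),\psi(1)]$,
\begin{equation}\label{pair}
\EQ\big[(R_{x^i}-R_{\tilde x^i})^2\big]\le C\big(\mathcal E(x)+\mathcal E(\tilde x)\big)\le C^n(n!)^d\eps .
\end{equation}
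Fix a value $s$ of $S$. By Lemma \ref{moments}, on $\mathcal G\cap\{S=s\}$ each vector $\mom(x^i)$ stays in one box, whose $j$-th side is at most $C^n(\eps(n!)^dj!)^{1/2}$. By Lemma \ref{jacobian} and the area formula, the points of $I^n$ which satisfy $V\ge e^{-Cn^2}$ and are sent into this box have uniform probability at most
\[
p:=e^{Cn^2}\Delta_n^{-1}\prod_{j=1}^n\big(\eps\,(n!)^d\,j!\big)^{1/2}.
\]
The multiplicity $n!$ and the normalization $|I|^{-n}$ have been absorbed in $e^{Cn^2}$. Thus $\mathcal G\cap\{S=s\}$ has uniform probability at most $p^d$. Summing over $s$ gives $Mp^d\ge1/2$, which is \eqref{lowerformula}.
\end{proof}

We shall use the following consequence of Stirling's formula:
\begin{equation}\label{stirling}
\log j!=j\log L+o(L)=L\,\frac jw+o(L),\qquad\text{uniformly in }0\le j\le3w .
\end{equation}
Indeed, for $j\ge1$ the error is $j\log(L/j)+O(j)$, which is $O(w\log\log L)$ in this range.

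\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
For (i), we insert $\Delta_n\ge e^{-Cn^2}$ and \eqref{stirling} in \eqref{lowerformula}. With $n=\lfloor aw\rfloor$ and $a\in(0,1)$, this gives
\[
\log M\ge\frac d2\Big(a-da^2-\frac{a^2}2\Big)Lw-o(Lw).
\]
For $a=1/(2d+1)$, the coefficient of $Lw$ is $d/(8d+4)$. If instead $n$ is fixed and $\Delta_n>0$, then \eqref{lowerformula} reads $\log M\ge dnL/2-O(1)$. In (ii), every $n$ is allowed. In (iii), we take $n=q-1$, the case $q=1$ being trivial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dimension}]
The constants may here depend on $K$, but not on $D$. Let $S$ be a point of $\eps^{K+1}\mathbb Z^D\cap[-1/\eps,1/\eps]^D$ nearest to $P_1$. Restart the equation from $S$ at date $1$, call the solution $P'$, and replace the last notional by $\chi(P'_{T-1})$. The new policy has width at most $(3\eps^{-K-2})^D$.

By Gronwall's lemma, $|P_1|\le C^{N_1+1}$. So, for small $\eps$, $|P_1|>1/\eps$ implies $N_T\ge cL$, and this event contributes $o(\eps)$ to $J$ by \eqref{tail}. Outside it, Gronwall's lemma gives $|\chi(P'_{T-1})-\chi(P_{T-1})|\le\eps C^{N_T+1}$. By Remark \ref{bounds}, the new policy is $C\eps$-optimal. The preceding proof applies to the width, so that
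\[
D\big((K+2)L+\log3\big)\ge\Big(\frac1{12}-o(1)\Big)Lw.\qedhere
\]
\end{proof}

\begin{remark}\label{binary}
The lower bounds of Theorem \ref{main} persist for a decision to issue or not, if the price is random. Take $d=1$. Let the last notional be $0$ or $1$, and let the last price $\pi$ be uniform on $(0,1)$, independent of the rest, and announced just before the decision. The difference $\rho(1,R)-\rho(0,R)$ has derivative at least $\gamma$ in $\pi$, and it vanishes at
\[
\pi^*(R):=\frac1\gamma\log\frac{1+R}{1+Re^{-\gamma}}\in(0,1).
\]
For a price between $\pi^*(R)$ and $\pi^*(\tilde R)$, any decision is wrong for $R$ or for $\tilde R$. After integration in $\pi$, the two excess costs add up to at least $\frac\gamma4(\pi^*(R)-\pi^*(\tilde R))^2\ge c(R-\tilde R)^2$. Hence \eqref{pair} holds if $\mathcal E$ denotes the expected excess cost, and the rest of the proof is unchanged.
\end{remark}

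\section{A scheme with few states}

We return to the general framework and prove Theorem \ref{upper}. This also completes the proof of Theorem \ref{main}.

\subsection{Discretization of the bonds}

For small $\eps$, choose $\delta\in[\eps^3/2,\eps^3]$ such that $T/\delta$ and $\ell/\delta$ are integers. Let $\bar t$ be the least multiple of $\delta$ which is at least $t$. A \emph{grid policy} uses only dates and notionals which are multiples of $\delta$. The intervals $(j\delta,(j+1)\delta]$ are called cells, and $G$ is the event that no cell of $[0,T]$ contains two claims. Let $J'$ be defined by \eqref{girsanov} with the additional factor $\one_G$.

\begin{lemma}\label{grid}
Every policy satisfies $0\le J-J'\le C\sqrt\delta$. The infimum of $J$ over grid policies is at most $\inf J+C\sqrt\delta$.
\end{lemma}

\begin{proof}
The first assertion follows from $\Q(G^c)\le C\delta$ and Remark \ref{bounds}. For the second, fix a policy. For each bond which it issues at a date $\tau$ and which is still running at $\bar\tau$, we issue instead a copy at $\bar\tau\in\mathbf T$, with the notional rounded down.

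If a copy is running at a grid date $t$, then $t\le\bar\tau+\ell-\delta<\tau+\ell$, and its layer was not hit in $(\tau,t]$. So the original is running at $t$. Since copies are only issued at grid dates, at most $\kappa$ of them run at any time.

The union of the intervals $(\tau,\bar\tau]$ and $(\tau+\ell,\bar\tau+\ell]$ is predictable and has length at most $C\delta(N_T+1)$. The $\Q$-probability that it contains a claim is therefore at most $C\delta$. If it contains none, all bonds are copied, each copy is triggered by the same claim as its original, if any, and $X_T$ changes by at most $C\delta(N_T+1)$. We conclude by Remark \ref{bounds}.
\end{proof}

\subsection{Selection of plans}

The next lemma is the source of the square roots. The argument is that of \cite{D,BI}.

\begin{lemma}\label{dudley}
Let $\mathcal F$ be a non-empty, uniformly bounded family of $C^2$ functions on a compact box of $\R^D$. Let $K\ge1$ and $\omega_1,\dots,\omega_D>0$ be such that, on the box,
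\[
|y_j|\le K\omega_j,\qquad|\partial_jf|\le K\omega_j,\qquad|\partial_j\partial_lf|\le K,\qquad f\in\mathcal F .
\]
For every $\eta>0$, there is a subfamily $\mathcal F'$ with at most $\prod_j(1+3K^2D^{3/2}\omega_j/\sqrt\eta)$ elements such that $\min_{\mathcal F'}f\le\inf_{\mathcal F}f+2\eta$ on the box.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\mathcal F$ contains a finite $\eta$-net for the uniform norm. It is thus enough to treat a finite family with an error $\eta$. For each $y$, choose $f_y\in\mathcal F$ minimal at $y$. The function $g_y:=\frac{KD}2|\cdot|^2-f_y$ is convex, the norm being Euclidean. Set $p(y):=\nabla g_y(y)$. For two points $y$ and $y'$, convexity and the inequality $g_{y'}(y')\ge g_y(y')$ give
\[
g_{y'}(y)\ge g_y(y')+p(y')\cdot(y-y')\ge g_y(y)-(p(y)-p(y'))\cdot(y-y').
\]
Consequently,
\[
f_{y'}(y)-f_y(y)\le(p(y)-p(y'))\cdot(y-y')\le\frac14\big|(y+p(y))-(y'+p(y'))\big|^2 .
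\]
The $j$-th coordinate of $y+p(y)$ is at most $3K^2D\omega_j$ in absolute value. Divide this range into boxes whose sides are at most $2\sqrt{\eta/D}$. For each of them which contains some $y'+p(y')$, keep one corresponding function $f_{y'}$. This subfamily has the required properties.
\end{proof}

Let $t$ be a grid date and $z$ a portfolio, that is, the list of the dates, layers and notionals of the bonds running at $t$ before any new issue. For grid policies, there are at most $C\delta^{-2\kappa-1}$ pairs $(t,z)$. A \emph{plan} at $(t,z)$ is a grid policy on $[t,T]$ which starts from $z$ and uses only the claims after $t$. To a plan $\sigma$ we associate
\[
\alpha_\sigma(\lambda):=\EQ\Big[\one_{G_t}\,e^{-\gamma(X_T-X_{t-})}\prod_{t<\zeta_l\le T}\Gamma_{i_l}(\zeta_l,\lambda)\Big]\in[0,C],
\]
where $G_t$ is the event that no cell of $(t,T]$ contains two claims. For a history $\mathfrak h=(t_l,i_l)_{l\le n}$ of dates and perils, the cost of the plan is
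\[
f_\sigma(\mathfrak h):=\int_U\alpha_\sigma(\lambda)\prod_{l\le n}\Gamma_{i_l}(t_l,\lambda)\,\nu(d\lambda).
\]

\begin{lemma}\label{plans}
Let $n\ge1$ and $\eta>0$. Every non-empty set $\Pi$ of plans at $(t,z)$ has a subset $\Sigma$, with at most $W_n(\eta)$ elements, such that
\[
\min_{\sigma\in\Sigma}f_\sigma(\mathfrak h)\le\inf_{\sigma\in\Pi}f_\sigma(\mathfrak h)+2\eta
\]
for all histories of $n$ claims. One can take
\begin{equation}\label{Wgeneral}
W_n(\eta)=d^n\big(1+C^n/\sqrt\eta\big)^n .
\end{equation}
For a linear trend, if the support of $m_1$ has $q\le\infty$ points, one can take
\begin{equation}\label{Wlinear}
W_n(\eta)=\sum_{n_1+\dots+n_d=n}\ \prod_{i=1}^d\ \prod_{j=0}^{n_i\wedge(q-1)}\Big(1+\frac{C^n}{\sqrt{\eta\,j!}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Fix the perils $i_1,\dots,i_n$. By Assumption \ref{smooth}, $f_\sigma$ is $C^2$ in $(t_1,\dots,t_n)\in[0,T]^n$, and it is bounded by $C^n$ together with its derivatives of order one and two. We apply Lemma \ref{dudley} with $\omega_j=1$ and take the union over the $d^n$ sequences of perils. This gives \eqref{Wgeneral}.

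\textbf{Step 2.} For a linear trend, $\nu=\nu_1^{\otimes d}$, where $\nu_1$ has the same support as $m_1$. Let $(e_j)_{0\le j<q}$ be the orthonormal polynomials of $\nu_1$. Fix the numbers $n_i$ of claims of each peril in $\mathfrak h$. In $L^2(\nu_1)$, we can write
\[
\prod_{l:\,i_l=i}\Big(1+\frac{\lambda_it_l}T\Big)=\sum_{j=0}^{n_i\wedge(q-1)}\sqrt{j!}\;y_{ij}\,e_j(\lambda_i),\qquad|y_{ij}|\le\frac{C2^n}{\sqrt{j!}} .
\]
In these coordinates,
\[
f_\sigma=\sum_{j_1,\dots,j_d}a_{j_1,\dots,j_d}\prod_{i=1}^d\sqrt{j_i!}\;y_{ij_i},\qquad
a_{j_1,\dots,j_d}:=\int\alpha_\sigma(\lambda)\prod_ie_{j_i}(\lambda_i)\,\nu(d\lambda).
\]
Exchange the last integral with the expectation which defines $\alpha_\sigma$. The degree in $\lambda_i$ of the product over the future claims is at most the number of future claims of peril $i$. By orthogonality, its integral against $\prod_ie_{j_i}(\lambda_i)$ vanishes unless each peril $i$ has at least $j_i$ future claims. In all cases, this integral is at most $C2^{N_T-N_t}$ in absolute value. Remark \ref{bounds}, \eqref{tail} and the independence of the perils under $\Q$ yield
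\[
|a_{j_1,\dots,j_d}|\le\frac{C^n}{j_1!\cdots j_d!}.
\]
So $f_\sigma$ is a multilinear polynomial in $y$ with at most $(n+1)^d$ terms, and the coefficient of $\prod_iy_{ij_i}$ is at most $C^n\prod_i(j_i!)^{-1/2}$ in absolute value. On the whole box $|y_{ij}|\le C2^n/\sqrt{j!}$, its derivative in $y_{ij}$ is bounded by $C^n/\sqrt{j!}$, while $f_\sigma$ and its second derivatives are bounded by $C^n$. Lemma \ref{dudley} applies with $\omega_{ij}=1/\sqrt{j!}$, $K=C^n$ and $D\le n+d$. The union over $(n_1,\dots,n_d)$ gives \eqref{Wlinear}.
\end{proof}

\subsection{Construction of the policy}

\begin{proof}[Proof of Theorem \ref{upper}]
We ignore the null event that a claim falls on a grid date. Set
\[
\bar n:=\lceil2w\rceil,\qquad\eta_n:=\eps\,n!\,e^{-L/\sqrt{\log L}}.
\]
Since $C^{\bar n}=e^{O(L/\log L)}$, it follows from \eqref{stirling} that
\begin{equation}\label{budget}
\frac{C^{\bar n}}{\bar n!}+\sum_{n<\bar n}\eta_n\frac{C^n}{n!}=o(\eps).
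\end{equation}

\textbf{Step 1.} We define finite sets of plans $\Sigma_n(t,z)$ by backward induction on $n$. The set $\Sigma_{\bar n}(t,z)$ contains only the plan which never issues. For $n<\bar n$, let $\Pi_n(t,z)$ be the set of plans at $(t,z)$ which behave as follows. They follow a deterministic schedule until the first claim, at some date $\zeta>t$. Let $z'$ be the portfolio at $\bar\zeta$ if no other claim occurs in the same cell. As a Borel function of the claim, they select an element of $\Sigma_{n+1}(\bar\zeta,z')$, and they follow it from $\bar\zeta$ on. If another claim does occur in that cell, they never issue again. For $1\le n<\bar n$, let $\Sigma_n(t,z)\subset\Pi_n(t,z)$ be given by Lemma \ref{plans} with $\eta=\eta_n$.

\textbf{Step 2.} We show that $\Pi_0(0,\emptyset)$ contains an $\eps$-optimal policy when $\eps$ is small. By Lemma \ref{grid}, there is a grid policy with $J'\le\inf J+o(\eps)$. We let it stop issuing as soon as a cell contains two claims, which does not affect $J'$. We also let it stop after the $\bar n$-th claim, which increases $J'$ by at most $C^{\bar n}/\bar n!$, by \eqref{tail}.

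Now let $1\le n<\bar n$. Suppose that, after the $(n+1)$-th claim and unless a cell has contained two claims, the policy follows an element of $\Sigma_{n+1}$ which is a Borel function of the first $n+1$ claims. This is true for $n=\bar n-1$. Let $G'_n$ be the event that $\zeta_n\le T$ and that no cell up to $\bar\zeta_n$ contains two claims. On $G'_n$, once the first $n$ claims are frozen, the policy continues from $\bar\zeta_n$ with a plan $\sigma\in\Pi_n(\bar\zeta_n,z)$, where $z$ is its portfolio. Since the claims have independent increments under $\Q$, the contribution of $\{N_T\ge n\}$ to $J'$ is
\[
\EQ\Big[\one_{G'_n}\,e^{-\gamma X_{\bar\zeta_n-}}\,f_\sigma\big((\zeta_l,i_l)_{l\le n}\big)\Big].
\]
Replace $\sigma$ by the element of $\Sigma_n(\bar\zeta_n,z)$ which has the least cost for this history, ties being broken in a fixed order. This is a Borel choice. The contribution of $\{N_T<n\}$ is unchanged. On $G'_n$ we have $e^{-\gamma X_{\bar\zeta_n-}}\le C^n$, and $\Q(G_n')\le C^n/n!$. So $J'$ increases by at most $\eta_nC^n/n!$, and the induction hypothesis now holds with $n-1$ in place of $n$.

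After the step $n=1$, the policy belongs to $\Pi_0(0,\emptyset)$. By \eqref{budget} and Lemma \ref{grid}, it satisfies $J\le\inf J+o(\eps)$.

\textbf{Step 3.} This policy has the form of Definition \ref{states}. Its states are the initial plan, an absorbing state with an empty schedule, and the quadruples $(n,t,z,\sigma)$ with $1\le n\le\bar n$ and $\sigma\in\Sigma_n(t,z)$. The schedule of such a state is that of $\sigma$ in the absence of claims. A claim before $t$ leads to the absorbing state, as does any claim when $n=\bar n$. Any other claim leads to the plan which $\sigma$ selects. Therefore
\begin{equation}\label{count}
\log M(\eps)\le(6\kappa+3+o(1))L+\max_{1\le n<\bar n}\log W_n(\eta_n).
\end{equation}

\textbf{Step 4.} It remains to evaluate the maximum. Put $a=n/w$. By \eqref{stirling}, uniformly in $0\le j\le n<\bar n$,
\begin{equation}\label{factor}
\log\Big(1+\frac{C^n}{\sqrt{\eta_n\,j!}}\Big)\le\frac L2\Big(1-a-\frac jw\Big)^++o(L).
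\end{equation}
In the general case, \eqref{Wgeneral} and \eqref{factor} with $j=0$ give
\[
\log W_n(\eta_n)\le\frac12a(1-a)^+Lw+o(Lw)\le\frac18Lw+o(Lw).
\]
For a linear trend, the sum in \eqref{Wlinear} has at most $(n+1)^d$ terms. Up to $o(Lw)$, the logarithm of each term is at most
\[
\frac{Lw}2\sum_{i=1}^d\int_0^{n_i/w}(1-a-s)^+ds\le\frac{Lw}2\;d\int_0^{a/d}(1-a-s)^+ds,
\]
because the integral is concave in its upper limit. With $b:=\min\{a,d(1-a)^+\}\le a$,
\[
d\int_0^{a/d}(1-a-s)^+ds=b(1-a)-\frac{b^2}{2d}\le b-\frac{2d+1}{2d}\,b^2\le\frac d{4d+2}.
\]
Since $L=o(Lw)$, \eqref{count} gives the constants $1/8$ and $d/(8d+4)$. Finally, if $q<\infty$, each product in \eqref{Wlinear} has at most $dq$ factors, and \eqref{factor} gives $\log W_n(\eta_n)\le(dq/2+o(1))L$.
\end{proof}

\section{Example: one peril which attains the constant $1/8$}

With a linear trend, it takes $j$ claims to reveal the $j$-th moment. We now modify the second season so that a single claim is enough.

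\begin{proof}[Proof of Theorem \ref{eighth}]
Start from a yearly problem with $d=1$, $T=3$ and $m_1$ uniform, and let $I$ be as in the proof of Lemma \ref{moments}. Choose disjoint intervals $I_j=(t_j,t_j+2^{-j}|I|)\subset I+1$, $j\ge1$. Let $\varphi\ge0$ be smooth, not identically zero, with compact support in $(0,1)$. Let $\varphi_0$ be smooth, with values in $[0,1]$, equal to $0$ on $I+1$ and to $1$ outside $(1,2)$. We replace the linear trend by
\[
\Gamma(t,\lambda):=1+\varphi_0(t)\frac{\lambda t}T+\sum_{j\ge1}8^{-j}\,\varphi\Big(\frac{t-t_j}{|I_j|}\Big)\lambda^j .
\]
The $j$-th term of the series and its first two time derivatives are $O(2^{-j})$. Assumption \ref{smooth} thus holds, and Theorem \ref{upper} gives the upper bound.

For the lower bound, we repeat Section \ref{seclower}, with $\varpi$ and $B$ defined from the new $\Gamma$. The intensity is unchanged during the first and the last year, $B\ge1$, and $\varpi$ is not singular. Only Step 1 of the proof of Lemma \ref{moments} has to be modified.

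Consider the event that there is exactly one claim in $(1,2]$, at a date $t_j+v|I_j|$ with $v\in(0,1)$. The Poisson law gives it the weight at least $c2^{-j}dv$, and on it $B=1+8^{-j}\varphi(v)\lambda^j\le C$. Hence
\[
\int_0^1Q\big(1+8^{-j}\varphi(v)\lambda^j\big)^2dv\le C2^j\,\EQ\big[(R_x-R_{x'})^2\big].
\]
Since $\varphi$ is continuous and not constant, $p\mapsto(\int_0^1p(\varphi(v))^2dv)^{1/2}$ is a norm on real polynomials of degree at most two, so it controls their coefficients. We apply this to $p(s)=Q(1+8^{-j}s\lambda^j)$ and evaluate at $s\in\{-8^j,0,8^j\}$. This gives \eqref{three} without the factor $j!$.

Lemma \ref{moments} therefore holds without $j!$, and \eqref{lowerformula} becomes
\[
\log M\ge\frac n2(L-\log n!)-Cn^2 .
\]
For $n=\lfloor w/2\rfloor$, the right-hand side is $(1/8+o(1))Lw$, by \eqref{stirling}.
\end{proof}

\section{Benefits and limits}

In the framework of Section 2, the finite-dimensional assumption of \cite{B} can be dropped at a quasi-polynomial price in the number of states, and this price is exact in the leading term of its logarithm. In the yearly problem, a finite list of scenarios is the only kind of prior which keeps this number polynomial. Its exponent then grows like one half per scenario and per peril. With non-singular priors, on the other hand, additional perils are cheap: juxtaposing $d$ one-peril policies gives the constant $d/12$, whereas the best joint policy stays below $1/8$.

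The results concern memory and not computing time. They do not exclude a fast method which stores the claim dates and computes each decision when it is needed, and we do not bound the time needed to build the policy of Section 5. They are asymptotic, and driven by rare histories with many claims, so they do not predict the size of a grid at a moderate accuracy.

The lower bounds use a trend which varies within the season. In \cite[Section 7.2]{B} the trend is frozen during each year. The yearly claim counts then determine the posterior, and Theorem \ref{main} does not apply. The lower bounds also need a decision which responds to small changes of the posterior, through a continuous notional or through a random price as in Remark \ref{binary}. Finally, our utility is not truncated, unlike that of \cite{B}, and the upper bounds are proved without interest rate, random coupons or uncertainty on the claim sizes.

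\end{document}
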